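# RISK-SENSITIVE ORDINAL OPTIMIZATION FOR SUMS OF BOUNDED LOSSES: SHARP RATES WITHOUT A PARAMETRIC FAMILY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the least risky of finitely many systems can be identified when no parametric family is available. Each loss is a sum of $n$ unobserved i.i.d. contributions on $[0,1]$, whose unknown density is bounded above and away from zero. Risk is the probability of exceeding a threshold $an$ above the mean. Apart from explicitly described ties, the best decay rate of the probability of false selection over all consistent adaptive policies has exact order $n^{2-m}$. The integer $m$ is the number of moments needed to single out the best system, and it can take any value from two upward. For static allocations, we find the optimal leading constant and attain it without knowing $m$. We also determine the worst-case budget under fixed density bounds and $a>1/2$: resolving a constant-factor gap between Chernoff bounds takes $\exp((1+o(1))(\log n)^2/\log\log n)$ samples.

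## 1 INTRODUCTION

Many losses are totals. An insurer records the sum of the claims on its policies, a black-box simulator reports the cost accumulated over many periods, and output analysis often retains only batch sums. A decision maker comparing such systems may want the one least likely to produce an extreme total, even though no extreme total has been observed.

Ahn and Kim (2023) formulate this task as *risk-sensitive ordinal optimization*. Following Glynn and Juneja (2004), they assess a policy by the exponential rate at which its probability of false selection (PFS) decreases with the sampling budget. Counting exceedances gives a rate that vanishes as the threshold grows, whereas comparing *tail parameters* within a known gamma-type family gives a threshold-independent rate. They argue that batching and Gaussian approximation are unsuitable for this problem, and they ask what can be done when the distributions are only partially known.

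In this paper, we answer that question for sums of $n$ i.i.d. contributions on $[0,1]$ with densities bounded above and away from zero, and thresholds proportional to $n$. Here the rate obtained by counting exceedances is exponentially small in $n$. Under a no-tie condition, we prove that it can be raised to order $n^{2-m}$, for an integer $m$ computable by quadrature, and that no consistent policy achieves a better order. The leading constant is exact for each static allocation and is determined within a factor of the number of systems for adaptive policies. In particular, a threshold-independent rate is attainable precisely when an explicit mean-variance inequality holds. A separate result, which needs fixed density bounds and a threshold fraction above $1/2$ but allows such ties, gives the worst-case budget for a prescribed gap.

Our work is closest to Ahn and Kim (2025), who dispense with parametric families for regularly varying losses. Their tail-index method does not cover light tails. For light-tailed sums, Duffy and Williamson (2015) and Huang et al. (2024) study inference from data on the individual summands. Rohwer et al. (2015) observe that the empirical generating function needs exponentially many samples when applied directly to totals. We are not aware of earlier matching bounds for tail-based selection from totals alone.

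Several of our tools come from other areas. Duval (2014) shows that compound Poisson processes with matching jump moments can be indistinguishable under coarse sampling, and Carpentier et al. (2018) obtain sharp bounds on the distance from Gaussian increments in terms of third and fourth cumulants. Our Lemma 3 is a two-law counterpart of the leading term in the entropic expansion of Bobkov et al. (2013). The extremal laws we use are those of Markov and Krein (Karlin and Studden 1966). Projecting estimated moments before applying quadrature follows Wu and Yang (2020), although we project one moment at a time. The contribution of this paper is the resulting characterization of optimal selection rates and budgets.

Section 2 describes the model and defines $m$. Section 3 states the bounds, Section 4 gives an example, and Section 5 discusses what remains open. The proofs are collected in Appendix A.

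## 2 PROBLEM FORMULATION

Fix $k\ge2$ and $a\in(0,1)$. Let $\mathcal P$ be the set of probability laws on $[0,1]$, with the weak topology. A law is *regular* if it has a density that is bounded above and away from zero. An *instance* consists of regular laws $F_1,\dots,F_k$ with means $\mu_i<a$ and variances $\sigma_i^2$. One replication of system $i$ reveals only
$$X_i=Y_{i,1}+\dots+Y_{i,n},\qquad Y_{i,1},\dots,Y_{i,n}\ \text{i.i.d. with law }F_i.$$
All replications are independent. The risk of system $i$ is $p_i(\nu)=\mathrm P(X_i>\nu)$, where $\nu=an$.

### 2.1 Tail Parameters and Consistent Policies

For $F\in\mathcal P$, define
$$\psi(s;F)=\int e^{s(y-a)}F(dy),\qquad \beta(F)=\inf_{s\ge0}\psi(s;F).$$
The *tail parameter* of system $i$ is $\beta_i=\beta(F_i)\in(0,1)$. The Chernoff bound gives $p_i(\nu)\le\beta_i^n$, and Cramér's theorem gives $p_i(\nu)^{1/n}\to\beta_i$. Hence, a unique minimizer of $\beta_i$ is the least risky system for all large $n$.

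A policy $\pi$ knows $a$, $n$, and the budget $T$. It takes $T$ replications, possibly adaptively, and then selects a system. We write $\mathrm{PFS}_{n,T}$ for the probability that the selected system does not minimize $\beta_i$, and we set
$$R_n(\pi)=\limsup_{T\to\infty}-\frac1T\log\mathrm{PFS}_{n,T}.$$
A policy is *consistent* if, on every instance, $\lim_{T\to\infty}\mathrm{PFS}_{n,T}=0$ for all $n$ beyond some instance-dependent value.

Let $\Delta^\circ$ be the set of positive probability vectors of length $k$. A policy is *static with allocation* $\alpha\in\Delta^\circ$ if its sample sizes $N_i$ are deterministic and satisfy $|N_i-\alpha_iT|\le1$. Its selection rule is unrestricted.

The proof of Theorem 1 in Ahn and Kim (2023) bounds the rate of static exceedance counting by $-\log(1-p_i(\nu))$ for any suboptimal $i$. In our model, that rate is therefore exponentially small in $n$.

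### 2.2 The Separation Order

Let $c_j(F)=\int y^jF(dy)$ and $c^j(F)=(c_1(F),\dots,c_j(F))$, and let $\mathcal M_j=c^j(\mathcal P)$. We use the following facts from Karlin and Studden (1966, Chapters II–IV). A boundary point of $\mathcal M_j$ is the moment vector of exactly one law. An interior point $c$ has unique *lower* and *upper principal representations* $F_c^-$ and $F_c^+$, which are discrete laws with moments $c$ and the following supports.

- If $j=2\ell-1$, then $F_c^-$ has $\ell$ atoms in $(0,1)$, and $F_c^+$ has $\ell-1$ such atoms together with $0$ and $1$.
- If $j=2\ell$, then both have $\ell$ atoms in $(0,1)$, together with $0$ for $F_c^-$ and $1$ for $F_c^+$.

These are the Gauss, Lobatto, and Radau quadrature rules. Their interior atoms are zeros of orthogonal polynomials and depend continuously on $c$. By the Markov–Krein theorem, if $g^{(j+1)}>0$ on $[0,1]$, then $F_c^-$ uniquely minimizes and $F_c^+$ uniquely maximizes $\int g\,dF$ subject to $c^j(F)=c$. In particular,
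$$\psi(s;F_c^-)\le\psi(s;F)\le\psi(s;F_c^+)\qquad\text{if } s>0\text{ and }c^j(F)=c,\tag{1}$$
and each inequality is strict unless the two laws in it coincide.

Let $\mathcal P_{i,j}$ be the set of laws sharing their first $j$ moments with $F_i$. Denote its principal representations by $F_{i,j}^\pm$, and put $\beta_{i,j}^\pm=\beta(F_{i,j}^\pm)$. By (1), these are the extreme tail parameters in $\mathcal P_{i,j}$. For an instance with a unique minimizer $b$, we define the *separation order*
$$m=\min\Big\{j\ge1:\ \beta_{b,j}^+<\min_{i\ne b}\beta_{i,j}^-\Big\}.\tag{2}$$

**Assumption 1** The minimizer $b$ is unique. For each $i\ne b$, we have $\beta_{b,m-1}^+\ne\beta_{i,m-1}^-$, and neither $F_{i,m-1}^-$ nor $F_{i,m}^-$ has its largest atom exactly at $a$.

The last condition avoids the discontinuities of $\beta$. The assumption places no restriction on the value of $m$.

**Proposition 1** Every instance with a unique minimizer has $2\le m<\infty$. For any $a$ and $k$, every integer $m\ge2$ is the separation order of an instance satisfying Assumption 1.

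## 3 ORDINAL OPTIMIZATION BASED ON MOMENTS

### 3.1 The Rate Function and the Lower Bound

Aggregation makes each successive moment harder to learn by a factor of $n$. As a result, the cheapest way to mislead a policy is to preserve $m-1$ moments and shift the $m$-th. After rescaling, a shift of size $x$ in system $i$ costs
$$J_i(x)=\begin{cases}\dfrac12\Big(\dfrac{x}{\sigma_i^2}-\log\Big(1+\dfrac{x}{\sigma_i^2}\Big)\Big)&\text{if }m=2,\\[3mm]\dfrac{x^2}{2\,m!\,\sigma_i^{2m}}&\text{if }m\ge3.\end{cases}\tag{3}$$
In the first case, $J_i(x)=\infty$ for $x\le-\sigma_i^2$. That case is the rate function that Ahn and Kim (2023) obtain for a Gaussian variance.

Consider the values of $x$ for which adding $x$ to the last coordinate of $c^m(F_i)$ yields an interior point of $\mathcal M_m$. Let $\beta_i^\pm(x)$ be the tail parameters of the principal representations of that point. For $i\ne b$, let $D_i=\{(x,x'):\beta_b^+(x)>\beta_i^-(x')\}$, and define
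$$\rho(\alpha)=\min_{i\ne b}\ \inf_{(x,x')\in D_i}\{\alpha_bJ_b(x)+\alpha_iJ_i(x')\},\tag{4}$$
where $\inf\emptyset=\infty$. Although the model is nonparametric, each infimum involves only two variables.

**Theorem 1** (Lower bound on the PFS) Suppose that the instance satisfies Assumption 1. Then $0<\rho(\alpha)<\infty$ for all $\alpha\in\Delta^\circ$, and every consistent policy $\pi$ satisfies
$$\limsup_{n\to\infty}n^{m-2}R_n(\pi)\le k\,\rho(1/k,\dots,1/k).$$
If $\pi$ is also static with allocation $\alpha$, the right-hand side can be replaced by $\rho(\alpha)$.

### 3.2 A Policy That Attains the Bound

Algorithm 1 estimates the moments of the contributions and makes them feasible in increasing order. In this way, noisy high moments cannot disturb accurate low ones, so the algorithm does not need to know $m$.

> **Algorithm 1** Moment-based policy with allocation $\alpha$
>
> **for** each system $i$ **do**
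> 1. Draw $N_i$ replications, and let $z_i$ be the multiple of $\sqrt n$ nearest to their mean.
> 2. Clip each replication to $[z_i-\sqrt n\log n,\ z_i+\sqrt n\log n]$.
> 3. For $j\le n$, let $\tilde\kappa_j$ be $1/n$ times the $j$-th cumulant of the clipped empirical law. Convert these to $\tilde c_1,\dots,\tilde c_n$ by the moment-cumulant formula.
> 4. For $j=1,\dots,n$, let $\hat c_j$ be the number nearest to $\tilde c_j$ with $(\hat c_1,\dots,\hat c_j)\in\mathcal M_j$.
> 5. Let $\hat F_i$ be the law with these moments, taking the upper principal representation if there are several.
>
> **end for**
>
> Select a system minimizing $\beta(\hat F_i)$.

**Theorem 2** (Matching upper bound) Algorithm 1 is consistent for every $\alpha\in\Delta^\circ$. If the instance satisfies Assumption 1 and $0<\gamma<\rho(\alpha)$, then there is $K<\infty$ such that
$$\mathrm{PFS}_{n,T}\le\exp(-\gamma Tn^{2-m})\qquad\text{whenever }n\ge K\text{ and }T\ge Kn^{m-2}.$$

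Thus, Algorithm 1 has $R_n\sim\rho(\alpha)n^{2-m}$, and no consistent selection rule improves this constant at the same allocation. With equal allocation, it is asymptotically within a factor $k$ of every consistent adaptive policy. Its guarantee already applies at budgets polynomial in $\log(1/p_b(\nu))$.

The two theorems also identify when threshold independence survives. Let $\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$ and $y_i=\mu_i+\sigma_i^2/\mu_i$.

**Corollary 1** (Threshold independence) Under Assumption 1, some consistent policy has $\liminf_nR_n(\pi)>0$ if and only if, for every $i\ne b$, we have $y_i>a$ and
$$\mathrm{kl}\left(\frac{\sigma_b^2+(1-\mu_b)(a-\mu_b)}{\sigma_b^2+(1-\mu_b)^2},\ \frac{\sigma_b^2}{\sigma_b^2+(1-\mu_b)^2}\right)>\mathrm{kl}\left(\frac a{y_i},\frac{\mu_i}{y_i}\right).\tag{5}$$

The left-hand side is the exponent in the mean-variance bound of Hoeffding (1963, Theorem 3).

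**Remark 1** The allocation maximizing (4) depends on the instance. We do not claim that a single adaptive policy attains the maximized constant everywhere. Such a property fails even in simpler models (Degenne 2023; Goldberger 2026).

### 3.3 The Worst-Case Budget

We next allow the instance to vary with $n$. Fix $L\ge2$, and consider all instances whose densities take values in $[1/L,L]$ and which satisfy $\min_{i\ne b}\beta_i\ge(1+\varepsilon)\beta_b$. Let $T^*(n,\varepsilon)$ be the smallest budget with which some policy has PFS at most $1/4$ on all of them. The policy may be adaptive and may know $L$ and $\varepsilon$. Neither consistency nor Assumption 1 is imposed.

**Theorem 3** (Worst-case budget) Fix $k\ge2$, $L\ge2$, and $a\in(1/2,1)$. If $n\to\infty$ and $\varepsilon\to0$ with $\varepsilon\ge1/n$, then
$$\log T^*(n,\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\,\log n.$$

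The choice $\varepsilon=1/n$ corresponds to a constant-factor gap between the Chernoff bounds $\beta_i^n$. The required budget is then $\exp((1+o(1))(\log n)^2/\log\log n)$. This exceeds every polynomial in $n$, but it is far too small to produce even one exceedance with appreciable probability.

## 4 NUMERICAL ILLUSTRATION

Let $k=2$, and let $F_1$ and $F_2$ have densities $1-\frac12(6y^2-6y+1)$ and $1+\frac12(6y^2-6y+1)$, respectively. Both means are $1/2$, and the variances are $1/15$ and $1/10$. The largest atoms of $F_{2,j}^-$ for $j=1,2,3,4$ are $0.5$, $0.7$, $0.816$, and $0.865$, to three decimals. Table 1 evaluates (2) at three thresholds, each of which satisfies Assumption 1.

Table 1: Separation orders and optimal rates for one pair of systems.

| $a$ | $m$ | $\beta^+_{1,m-1}$ | $\beta^-_{2,m-1}$ | $\beta^+_{1,m}$ | $\beta^-_{2,m}$ | Order of the optimal rate |
|---|---|---|---|---|---|---|
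| 0.60 | 2 | 0.980 | 0 | 0.937 | 0.944 | $1$ |
| 0.75 | 3 | 0.694 | 0 | 0.635 | 0.699 | $n^{-1}$ |
| 0.85 | 4 | 0.411 | 0 | 0.357 | 0.455 | $n^{-2}$ |

Comparing variances happens to select the correct system in all three rows. In the last two, however, other laws with the same means and variances reverse the ranking. A consistent policy must rule those laws out, which forces the slower rates.

## 5 CONCLUDING REMARKS

For sums of bounded i.i.d. contributions, the optimal selection rate lies between the two regimes of Ahn and Kim (2023) and, away from ties, is an integer power of the threshold. The exact rate at the excluded ties and the best constant for adaptive policies remain open. It would also be useful to allow dependent or unbounded contributions.

## A PROOFS OF THEORETICAL RESULTS

We say that a law *charges* a set if it gives that set positive mass.

**Lemma 1**

(a) The function $\beta$ is concave and upper semicontinuous on $\mathcal P$. If $F$ charges $(a,1]$, then $\beta(F)>0$ and $\beta$ is continuous at $F$. If $F$ also has mean below $a$, then $\psi(\cdot;F)$ attains its infimum at some $s>0$.

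(b) The moment vectors of regular laws form the interior of $\mathcal M_j$. If $c=c^j(H)$ is interior, then $H$ is a limit of regular laws with moments $c$.

(c) If, in addition, $H$ is supported in $[0,a]$ and the largest atom of $F_c^-$ is below $a$, then $H$ is a limit of laws with moments $c$ and tail parameter zero.

*Proof of Lemma 1.* (a) The function $\beta$ is an infimum of continuous linear functionals, and $\beta(F)\ge F((a,1])$. If $F$ charges $(a,1]$, then $\psi(s;\cdot)\to\infty$ as $s\to\infty$, uniformly near $F$. Locally, the infimum can thus be restricted to a fixed compact interval, which gives continuity and attainment. If the mean is below $a$, then $\psi'(0;F)<0$.

(b) No nonzero nonnegative polynomial on $[0,1]$ integrates to zero under a regular law, so regular laws have interior moment vectors. These vectors form a dense convex subset of $\mathcal M_j$ and therefore contain its interior.

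Choose regular $H_l\to H$ and put $e_l=c^j(H_l)-c$. Fix $\eta>0$ such that the closed ball of radius $\eta$ about $c$ is interior. If $e_l\ne0$, choose a regular $Q_l$ with moments $c-\eta e_l/|e_l|$, and replace $H_l$ by
$$\frac{\eta H_l+|e_l|Q_l}{\eta+|e_l|}.\tag{6}$$
These laws are regular, have moments $c$, and converge to $H$.

(c) Use (6) with $H_l$ the image of $H$ under $y\mapsto(1-1/l)y$ and with $Q_l$ the lower principal representation of $c-\eta e_l/|e_l|$. For small $\eta$, continuity of the atoms shows that the mixture is supported in a compact subset of $[0,a)$. Its tail parameter is therefore zero. □

*Proof of Proposition 1.* Since $F_{i,1}^-$ is the point mass at $\mu_i<a$, we have $\beta_{i,1}^-=0$, and so $m\ge2$. Moments determine laws on $[0,1]$, so $F_{i,j}^\pm\to F_i$ as $j\to\infty$. Lemma 1(a) then gives $m<\infty$.

Now fix an integer $m\ge2$. Take an interior point $c$ of $\mathcal M_{m-1}$ with $c_1<a$, and set $V=F_c^-$ and $U=F_c^+$. We may assume that the largest atom of $V$ is not $a$. Otherwise, shrink $V$ slightly toward zero and replace $c$ by the resulting moments. Applying (1) at the minimizer of $\psi(\cdot;U)$ gives $\beta(V)<\beta(U)$.

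By Lemma 1(b), choose regular laws $F_1\to V$ and $F_2=\dots=F_k\to U$, all with moments $c$. Then $\beta_{1,m-1}^+>\beta_{2,m-1}^-$, and separation fails at all lower orders too, since the sets $\mathcal P_{i,j}$ decrease in $j$.

The Markov–Krein theorem with $g(y)=y^m$ shows that $V$ and $U$ are determined by their first $m$ moments. Hence, $F_{1,m}^+\to V$ and $F_{2,m}^-\to U$, so that
$$\limsup\beta_{1,m}^+\le\beta(V)<\beta(U)=\lim\beta_{2,m}^-.$$
Moreover, $F_{2,m}^-$ eventually charges $(a,1]$. The instance thus eventually has order $m$ and satisfies Assumption 1. □

For $(G,G')\in\mathcal P_{b,m-1}\times\mathcal P_{i,m-1}$, we call $(c_m(G)-c_m(F_b),\,c_m(G')-c_m(F_i))$ the *shift* of the pair. The pair is *reversing* if $G$ charges $(a,1]$ and $\beta(G)>\beta(G')$.

**Lemma 2** Under Assumption 1, the following hold for each $i\ne b$.

(a) Every point of $D_i$ is the shift of a regular reversing pair. The shift of every reversing pair lies in the closure $\bar D_i$.

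(b) Suppose that $H_l,H_l'\in\mathcal P$ satisfy $\beta(H_l)\ge\beta(H_l')$ and $(H_l,H_l')\to(H,H')\in\mathcal P_{b,m-1}\times\mathcal P_{i,m-1}$. Then the shift of $(H,H')$ lies in $\bar D_i$.

(c) We have $(0,0)\notin\bar D_i$. Moreover, at least one of the sets $D_i$ is nonempty.

*Proof of Lemma 2.* (a) By Lemma 1(a), the conditions defining a reversing pair persist under small perturbations. For the first claim, approximate the two principal representations in the definition of $D_i$ using Lemma 1(b) with $j=m$. For the second, use Lemma 1(b) with $j=m-1$, and note that a regular reversing pair has its shift in $D_i$ by (1).

(b) By (a), it suffices to approximate $(H,H')$ by reversing pairs. Set $U=F_{b,m-1}^+$, $V=F_{i,m-1}^-$, and $G_t=(1-t)H+tU$ for small $t>0$. The law $G_t$ has an atom at $1$, and
$$\beta(G_t)\ge(1-t)\beta(H)+t\beta(U)>0.\tag{7}$$

Suppose first that $H'$ is supported in $[0,a]$. Then $\psi(s;V)\le1$ for all $s\ge0$ by (1), so Assumption 1 places the largest atom of $V$ below $a$. Pairing $G_t$ with the approximations of $H'$ from Lemma 1(c) gives reversing pairs.

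Suppose next that $H'$ charges $(a,1]$. Lemma 1(a) and (1) give
$$\beta(U)\ge\beta(H)\ge\beta(H')\ge\beta(V).$$
If $\beta(U)>\beta(H')$, then $(G_t,H')$ is reversing by (7). Otherwise, $H'\ne V$, because $\beta(U)\ne\beta(V)$ by Assumption 1. The strict form of (1) at the minimizer of $\psi(\cdot;H')$ then yields
$$\beta((1-t)H'+tV)<\beta(H')\le\beta(G_t).$$
Letting $t\to0$ proves (b).

(c) If $(0,0)\in\bar D_i$, compactness provides reversing pairs converging to some $(H,H')\in\mathcal P_{b,m}\times\mathcal P_{i,m}$. Since $\beta_{i,m}^->0$, Assumption 1 places the largest atom of $F_{i,m}^-$ above $a$. Thus, $H'$ charges $(a,1]$ by (1). Lemma 1(a) gives
$$\beta_{b,m}^+\ge\beta(H)\ge\beta(H')\ge\beta_{i,m}^-,$$
contradicting (2). Finally, the minimality of $m$ and Assumption 1 make $(F_{b,m-1}^+,F_{i,m-1}^-)$ reversing for some $i$. □

**Lemma 3** If $G\in\mathcal P_{i,m-1}$ is regular and $x=c_m(G)-c_m(F_i)$, then
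$$\lim_{n\to\infty}n^{m-2}\,\mathrm{KL}(G^{*n}\,\|\,F_i^{*n})=J_i(x).$$

*Proof of Lemma 3.* Drop the index $i$. Let $f_n$ and $g_n$ be the densities of $(X-n\mu)/(\sigma\sqrt n)$ under $F$ and $G$, respectively. The divergence is the integral of the nonnegative function $g_n\log(g_n/f_n)-g_n+f_n$.

By Hoeffding's inequality, we can choose $A$ such that both densities put mass at most $2n^{-m}$ outside $B_n=\{|z|\le A\sqrt{\log n}\}$. Regularity gives $G\le CF$ for some $C\ge1$, and hence $g_n\le C^nf_n$. The integral outside $B_n$ is therefore $O(n^{1-m})$.

On $B_n$, we use the local Edgeworth expansion (Petrov 1975, Chapter VII). For bounded summands with bounded density, and any fixed $R$,
$$f_n(z)=\varphi(z)\Big(1+\sum_{j=1}^Rn^{-j/2}E_j(z)\Big)+o(n^{-R/2})$$
uniformly in $z$, where $\varphi$ is the standard normal density. The polynomial $E_j$ depends only on the cumulants up to order $j+2$. The highest of these enters only through the term $\kappa_{j+2}\mathrm{He}_{j+2}(z)/((j+2)!\sigma^{j+2})$, where $\mathrm{He}_j$ is the monic Hermite polynomial. Any fixed normal density is bounded below on $B_n$ by a power of $n$. Thus, taking $R$ large makes the relative remainders $o(n^{-m})$ there.

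If $m\ge3$, the two laws share their first $m-1$ cumulants, and their $m$-th cumulants differ by $x$. Uniformly on $B_n$, we obtain $f_n/\varphi\to1$, $g_n/f_n\to1$, and
$$g_n(z)-f_n(z)=n^{1-m/2}\varphi(z)\Big(\frac{x\,\mathrm{He}_m(z)}{m!\,\sigma^m}+o(1)\Big).$$
The integrand is then $(1+o(1))(g_n-f_n)^2/(2f_n)$, and the claim follows from $\int\mathrm{He}_m^2\varphi=m!$.

If $m=2$, let $\varphi_v$ be the $N(0,v)$ density with $v=1+x/\sigma^2$. Then $f_n/\varphi\to1$ and $g_n/\varphi_v\to1$ uniformly on $B_n$, so the integral converges to $(v-1-\log v)/2$. □

*Proof of Theorem 1.* The sets $D_i$ are bounded, and each $J_i$ is continuous as an extended-valued function and vanishes only at zero. Hence, Lemma 2(c) gives $0<\rho(\alpha)<\infty$.

Fix $i\ne b$ and $(x,x')\in D_i$, and take a regular reversing pair $(G,G')$ with this shift. Replacing $(F_b,F_i)$ by $(G,G')$ preserves the means and yields an instance in which $b$ is suboptimal. Let $\mathrm P'$ and $\mathrm E'$ refer to this instance, and let $E$ be the event that $b$ is not selected. The chain rule and data processing, as in Kaufmann et al. (2016, Lemma 1), give
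$$\mathrm E'[N_b]\,\mathrm{KL}(G^{*n}\|F_b^{*n})+\mathrm E'[N_i]\,\mathrm{KL}(G'^{*n}\|F_i^{*n})\ge\mathrm P'(E)\log\frac1{\mathrm{PFS}_{n,T}}-\log2.$$
For all large $n$, consistency gives $\mathrm P'(E)\to1$ as $T\to\infty$. By Lemma 3, $\limsup_nn^{m-2}R_n(\pi)$ is at most $J_b(x)+J_i(x')$ in general, and at most $\alpha_bJ_b(x)+\alpha_iJ_i(x')$ in the static case. Taking the infimum over $i$ and $(x,x')$ proves both bounds. □

*Proof of Theorem 2.* Put $r=n^{2-m}$ and fix $\gamma'\in(\gamma,\rho(\alpha))$. For the stated bound, it suffices to show that
$$\limsup\frac1{Tr}\log\mathrm{PFS}_{n,T}\le-\gamma'\tag{8}$$
along every sequence with $n\to\infty$ and $Tr\to\infty$.

*Step 1: deviations of Hermite moments.* By Hoeffding's inequality, each sample mean lies within $A\sqrt n$ of $n\mu_i$, except on an event of probability at most $2\sum_ie^{-2A^2N_i}$. Since $r\le1$, this event is negligible in (8) for large fixed $A$. Outside it, each $z_i$ takes one of at most $2A+2$ values. By a union bound, we may therefore replace the centers by arbitrary deterministic values $z_i=n\mu_i+O(\sqrt n)$.

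Consider one system and drop its index. Let $Z=(X-n\mu)/(\sigma\sqrt n)$, and let $W$ be the same transformation of the clipped observation. For large $n$, we have $|W|\le|Z|$ and $|W|=O(\log n)$. Also, $\mathrm P(W\ne Z)$ decays faster than any power of $n$, and all moments of $Z$ converge to those of the standard normal law. Define
$$\xi=\big(\mathrm{He}_j(W)-\mathrm E[\mathrm{He}_j(Z)]\big)_{j=1}^m,\qquad u=r^{-1/2}\bar\xi,$$
where $\bar\xi$ is the sample average. We claim that, whenever $t_n\to t$,
$$r^{-1}\log\mathrm E[\exp(\sqrt r\,t_n\cdot\xi)]\to\Lambda(t)\tag{9}$$
for a function $\Lambda$ that is finite near zero.

If $m\ge3$, then $\sqrt r\,|\xi|\to0$ uniformly. The Cauchy–Schwarz inequality gives $\mathrm E[\xi]=o(\sqrt r)$ and $\mathrm E[\xi\xi^\top]\to\mathrm{diag}(1!,\dots,m!)$. Taylor expansion proves (9) with $\Lambda(t)=\sum_jj!\,t_j^2/2$, whose Legendre transform is $\Lambda^*(u)=\sum_ju_j^2/(2\,j!)$.

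If $m=2$, then $r=1$, and $\Lambda$ is the log moment generating function of $(Z_0,Z_0^2-1)$ for a standard normal $Z_0$. Indeed, Bernstein's inequality gives $\mathrm P(|W|>w)\le2e^{-(1-o(1))w^2/2}$ uniformly in $w$, since $|W|=O(\log n)$. This provides uniform integrability when the second coordinate of $t$ is below $1/2$. Otherwise, the limit is infinite by Fatou's lemma. In this case,
$$\Lambda^*(u)=\tfrac12\big(u_2-\log(1+u_2-u_1^2)\big),$$
interpreted as $\infty$ when the argument of the logarithm is not positive.

We now apply the Gärtner–Ellis upper bound (Dembo and Zeitouni 1998, Theorem 2.3.6(a)), which requires only that the limiting log moment generating function exist and be finite near zero. By independence across systems, $\mathbf u=(u^{(1)},\dots,u^{(k)})$ satisfies
$$\limsup\frac1{Tr}\log\mathrm P(\mathbf u\in C)\le-\inf_CI,\qquad I(\mathbf u)=\sum_i\alpha_i\Lambda^*(u^{(i)}),\tag{10}$$
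for every closed set $C$. The level sets of $I$ are compact.

*Step 2: deviations of the fitted moments.* Let $h_j$ denote the expectation of $\mathrm{He}_j$ under a given law. Since $\sum_j\mathrm{He}_j(z)t^j/j!=e^{tz-t^2/2}$, the $j$-th cumulant of that law is $\mathbb 1\{j=2\}+h_j$ plus a polynomial in $h_1,\dots,h_{j-1}$ with no constant or linear terms. For the law of $Z$, we have $h_j=O(n^{-1/2})$. Passing to the empirical law of $W$ adds $\sqrt r\,u_j$ to $h_j$.

If $m\ge3$, then $\sqrt r\le n^{-1/2}$, so the $j$-th cumulant changes by $\sqrt r\,(u_j+O(n^{-1/2}))$, uniformly for bounded $u$. Writing $\kappa_j$ for the cumulants of $F$ and undoing the standardization, we get
$$\tilde\kappa_j-\kappa_j=\sigma^jn^{(j-m)/2}(u_j+o(1)),\qquad j\le m.$$
If $m=2$, we have directly $\tilde\kappa_1-\kappa_1=\sigma u_1/\sqrt n$ and $\tilde\kappa_2-\kappa_2=\sigma^2(u_2-u_1^2)$.

Set $x(u)=\sigma^mu_m$ in the first case and $x(u)=\sigma^2(u_2-u_1^2)$ in the second. In both cases, $J(x(u))\le\Lambda^*(u)$ and, uniformly for bounded $u$,
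$$\tilde c_j=c_j(F)+o(1)\quad(j<m),\qquad \tilde c_m=c_m(F)+x(u)+o(1).\tag{11}$$
Since $c^m(F)$ is interior, $(\tilde c_1,\dots,\tilde c_{m-1},c_m(F))\in\mathcal M_m$ for large $n$. It follows that $\hat c_j=\tilde c_j$ for $j<m$, and that $\hat c_m$ lies between $c_m(F)$ and $\tilde c_m$.

*Step 3: correct selection.* We claim that there is $\delta>0$ such that, for all large $n$, the selection is correct whenever $\mathbf u$ is at distance less than $\delta$ from $\{I\le\gamma'\}$.

Suppose not. By compactness, there are an index $i\ne b$ and a sequence of data sets with $n\to\infty$ along which $\beta(\hat F_b)\ge\beta(\hat F_i)$, the pair $(\hat F_b,\hat F_i)$ converges, and $\mathbf u$ converges to a point $\mathbf v$ with $I(\mathbf v)\le\gamma'$. By Step 2, the limit pair belongs to $\mathcal P_{b,m-1}\times\mathcal P_{i,m-1}$. Since each $J$ is monotone on either side of zero, its shift $(x,x')$ satisfies $J_b(x)\le\Lambda^*(v^{(b)})$ and $J_i(x')\le\Lambda^*(v^{(i)})$. Lemma 2(b) places this shift in $\bar D_i$, so
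$$\rho(\alpha)\le\alpha_bJ_b(x)+\alpha_iJ_i(x')\le\gamma',$$
a contradiction. Applying (10) to the complement of the $\delta$-neighborhood proves (8).

*Step 4: consistency.* Take any instance. Since $\beta$ is continuous at each $F_i$ and moments determine laws, there are $j\ge1$ and $\eta>0$ such that the selection is correct whenever the first $j$ fitted moments of every system are within $\eta$ of the true ones. Steps 1 and 2 use neither (2) nor Assumption 1, so they apply with $j+1$ in place of $m$. Then (10) and (11) give $\mathrm{PFS}_{n,T}\le\exp(-Tn^{1-j})$ whenever $n$ and $Tn^{1-j}$ are sufficiently large. □

*Proof of Corollary 1.* By Theorems 1 and 2, such a policy exists exactly when $m=2$. The law $F_{b,2}^+$ has atoms at $\mu_b-\sigma_b^2/(1-\mu_b)$ and $1$, while $F_{i,2}^-$ has atoms at $0$ and $y_i$. A law with mean $\mu<a$ on two points $u<a<v$ has
$$-\log\beta=\mathrm{kl}\Big(\frac{a-u}{v-u},\frac{\mu-u}{v-u}\Big).$$
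Thus, when $y_i>a$, inequality (5) states that $\beta_{b,2}^+<\beta_{i,2}^-$. When $y_i<a$, we have $\beta_{i,2}^-=0$, so $m>2$. Assumption 1 excludes $y_i=a$ when $m=2$. □

*Proof of Theorem 3.* Put $M=\log(1/\varepsilon)/\log\log(1/\varepsilon)$, so that $M\to\infty$ and $M=O(\log n)$. For fixed $C,\lambda>0$ and integers $d\sim\lambda M$, Stirling's formula gives
$$C^d/d!=\varepsilon^{\lambda+o(1)}.\tag{12}$$
A law with density at least $1/L$ has $\beta\ge(1-a)/L$ and $\psi(s)\ge\frac{1-a}{2L}e^{s(1-a)/2}$. Its minimizing $s$ therefore lies in an interval $[0,S]$ depending only on $a$ and $L$. Fix $\eta\in(0,1)$.

*Upper bound.* Let $d=\lceil(1+\eta)M\rceil$. Take $N$ replications of each system, and compute $\tilde c_1,\dots,\tilde c_d$ as in Algorithm 1, but without clipping. For $Z=(X-n\mu)/\sqrt n$, Hoeffding's inequality gives $\mathrm E[Z^{2j}]\le2^{1-j}j!\le d^j$ for $1\le j\le d$. Choose $N=\lceil4kd^{d+1}\delta^{-2}\rceil$. By Chebyshev's inequality, with probability at least $3/4$, the first $d$ empirical moments of $Z$ are within $\delta$ of their expectations for all systems.

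Each formula converting between moments and cumulants of order $j\le d$ is a sum of at most $j^j$ monomials of total order $j$, with coefficients at most $j^j$ in absolute value. In particular, $|\kappa_j|\le d^{2j}$. Both conversions are also $d^{O(d)}$-Lipschitz on the region where the $j$-th coordinate is bounded by $d^{3j}$. Rescaling multiplies cumulant errors by at most $n^{d/2}$. Hence, for an absolute constant $C_0$,
$$\max_{j\le d}|\tilde c_j-c_j|\le d^{C_0d}n^{d/2}\delta,$$
provided that the right-hand side is at most one. Choose $\delta$ so that it equals $\varepsilon^2$.

With $\tilde c_0=1$, estimate $\beta$ by $\min_{0\le s\le S}e^{-as}\sum_{j=0}^d\tilde c_js^j/j!$. The error is at most $e^S(\varepsilon^2+S^{d+1}/(d+1)!)$, which is $o(\varepsilon)$ by (12). The gap between the best tail parameter and the others is at least $\varepsilon(1-a)/L$, so the smallest estimate identifies $b$. Finally,
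$$\log(kN)=d\log n+O(d\log d+\log n)=(1+\eta+o(1))M\log n.$$

*Lower bound.* Let $d=\lfloor(1-\eta)M\rfloor$. Define $\chi(y)=y^d(y-1)^d/d!$ on $[0,1]$, and set $\chi=0$ elsewhere. Its $d$-th weak derivative $P_d$ is the shifted Legendre polynomial on $[0,1]$, and $|P_d|\le1$. Let $f_0$ be the uniform density and $f_\pm=f_0\pm P_d/2$. For $d\ge2$, these densities have mean $1/2$ and take values in $[1/2,3/2]$ on $[0,1]$.

At the minimizer $s$ of $\psi(\cdot;f_+)$, the exponentially tilted mean equals $a$. That mean starts at $1/2$ and has derivative at most $1/4$, so $s\ge4a-2$. Integration by parts gives
$$\beta(f_+)-\beta(f_-)\ge\frac{e^{-as}s^d}{d!}\int_0^1y^d(1-y)^de^{sy}\,dy\ge e^{-S}(4a-2)^d\frac{d!}{(2d+1)!}.$$
By (12) and $\binom{2d}{d}\le4^d$, this eventually exceeds $\varepsilon$. Hence, $\beta(f_+)\ge(1+\varepsilon)\beta(f_-)$.

We next bound the Hellinger distance $h(f,g)=\|\sqrt f-\sqrt g\|_2$ between the totals. Replacing one summand at a time gives
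$$h(f_+^{*n},f_-^{*n})\le n\max_{0\le l<n}h(Q_l*f_+,Q_l*f_-),\qquad Q_l=f_+^{*l}*f_-^{*(n-1-l)}.\tag{13}$$
Each $f_\pm$ is an equal mixture of the densities $f_0$ and $f_0\pm P_d$. Except with probability at most $e^{-(n-1)/8}$, at least $(n-1)/4$ of the summands in $Q_l$ therefore come from $f_0$. Let $q=\lfloor(n-1)/(12d)\rfloor$ and $w=f_0^{*3q}$. Joint convexity of $h^2$ and data processing yield
$$h^2(Q_l*f_+,Q_l*f_-)\le2e^{-(n-1)/8}+h^2(w^{*d}*f_+,w^{*d}*f_-).\tag{14}$$

The Fisher information of $f_0^{*3}$ is less than $5$: its two outer quadratic pieces contribute $2$ each, and its middle piece contributes at most $2/3$. By the inequality of Stam (1959), reciprocal Fisher information is superadditive under convolution. Therefore, $\int(w')^2/w\le5/q$.

For densities $f,g$ and functions $A,B$ that vanish wherever $f,g$ respectively vanish, the Cauchy–Schwarz inequality gives
$$\int\frac{(A*B)^2}{f*g}\le\int\frac{A^2}f\int\frac{B^2}g.$$
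We place one derivative on each factor $w$, as in the product bound for higher-order Fisher information in Bobkov (2024). Since $w^{*d}*P_d=(w')^{*d}*\chi$ and $h^2(f,g)\le\int(f-g)^2/(f+g)$, the last term in (14) is at most
$$\int\frac{((w')^{*d}*\chi)^2}{2\,w^{*d}*f_0}\le\frac{(5/q)^d}{(d!)^2}\le\frac{(120e)^d}{d!}\,n^{-d}=O(n^{-d}).$$
Here we used $q\ge n/(24d)$ for large $n$. Because $d=O(\log n)$, (13) and (14) show that $h^2:=h^2(f_+^{*n},f_-^{*n})=O(n^{2-d})$.

Consider the two instances that assign $f_-$ to system 1 or to system 2, respectively, and $f_+$ to all other systems. Whichever system a policy samples, the conditional Hellinger affinity of the next observation is at least $1-h^2/2$. The affinity of the complete histories is thus at least $(1-h^2/2)^T$, so their squared total variation distance is at most $1-(1-h^2/2)^{2T}\le Th^2$.

A policy with PFS at most $1/4$ on both instances requires total variation distance at least $1/2$. Hence, $T\ge1/(4h^2)$, which gives
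$$\log T^*(n,\varepsilon)\ge(1-\eta+o(1))M\log n.$$
Letting $\eta\to0$ in the two bounds proves the theorem. □
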